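\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,enumitem,booktabs,cite,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\allowdisplaybreaks[2]
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\trans}{\mathsf T}
\newcommand{\Gap}{\mathcal G}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exactly optimal primal-dual acceleration under a prescribed dual scaling
for strongly convex-concave bilinear saddle point problems}
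\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the best accuracy that a primal-dual method with a
given dual scaling sequence $\beta_k$ can guarantee for strongly convex-concave
bilinear saddle point problems. Let $\tau^{-2}$ be the condition number of the
primal potential. Zhang, Xiao and He obtained the gap estimate $\cO(1/\beta_k)$
under the condition $(1-\tau)\beta_k\le\beta_{k-1}$. Starting from an inertial
dynamical system, we construct an algorithm which also uses one gradient and one
dual subproblem of scale $\beta_k$ per iteration, and whose gap is
$\cO\big(1/(\sum_{j<k}\sqrt{\beta_j})^2\big)$ under the weaker condition
$(1-\tau)^2\beta_k\le\beta_{k-1}$. The saddle residual improves accordingly, and
the dual sequence still converges when the dual solution is not unique. For every
admissible scale and every number of iterations, our bound on the primal distance
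equals the minimax error of deterministic methods, constant included. The gap
bound is optimal up to an absolute constant after an initial phase, and the growth
factor $(1-\tau)^{-2}$ cannot be increased.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we study the complexity of the saddle point problem
\begin{equation}\label{eq:prob}
 \min_{x\in\R^n}\max_{y\in\R^m}\cL(x,y)=F(x)+\ip{Ax}{y}-G(y),
\end{equation}
in which $F$ is $\mu$-strongly convex and $G$ is only convex. An affine $G$ gives
linear equality constraints, and a general $G$ gives the composite problem
$\min_xF(x)+G^*(Ax)$. When $\nabla F$ is $L$-Lipschitz, we write
$\tau=\sqrt{\mu/L}$.

The methods we consider evaluate $\nabla F$ once per iteration and solve one dual
subproblem
\begin{equation}\label{eq:oracle}
 \min_{y\in\R^m}\Big\{\gamma G(y)-\ip{A\hat x}{y}+\frac12\norm{y-\hat y}^2
 +\frac{\beta_k}{2\mu}\norm{A^\trans y}^2\Big\},
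\end{equation}
where the method chooses $\gamma>0$, $\hat x$ and $\hat y$. The scale $\beta_k$
measures the difficulty of this subproblem. For $\beta_k=0$ it is a proximal step
for $G$, and in general its quadratic part has condition number at most
$1+\beta_k\norm A^2/\mu$. One therefore wants the greatest accuracy that a given
sequence of scales can provide.

\subsection{Optimal methods in convex optimization}

For smooth strongly convex minimization, the classical estimate for Nesterov's
method is $\cO((1-\tau)^k)$ \cite{NesterovBook}. The triple momentum method of Van
Scoy et al.\ \cite{TMM} improves it to $\cO((1-\tau)^{2k})$. The method ITEM of
Taylor and Drori \cite{ITEM} attains exactly the lower bound of \cite{DT} on the
distance to the solution. Upadhyaya et al.\ \cite{ProxITEM} extended both methods
to composite problems. Applied to \eqref{eq:prob}, their algorithms need the
proximal map of $G^*\circ A$, which corresponds to an infinite scale in
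\eqref{eq:oracle}.

For proximal methods with parameters $\beta_j$, G\"uler \cite{Guler} proved the
rate $\cO(1/(\sum_{j<k}\sqrt{\beta_j})^2)$ in function value. Optimized constants
and matching lower bounds for that setting are found in \cite{BTB,OptISTA}. If
$F-\frac\mu2\norm\cdot^2$ is affine, then a proximal step for the dual of
\eqref{eq:prob} has the form \eqref{eq:oracle}, and G\"uler's method applies. For
other $F$, such a step requires an inner minimization involving $F$.

\subsection{Scaled primal-dual methods for bilinear saddle point problems}

With proximal access to both potentials, Chambolle and Pock \cite{CP} obtained an
$\cO(1/k^2)$ bound on the squared primal distance. Gap estimates of this order are
given in \cite{HHF,Luo}, and related lower bounds in \cite{OX}. For the sum of a
convex and a strongly convex proximable function, Chari et al.\ \cite{FDR}
identified the optimal leading constant. The fully split algorithm of Condat et
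al.\ \cite{CSR} converges linearly when the dual problem is strongly convex as
well.

The work closest to ours is that of Zhang, Xiao and He \cite{ZXH}. Their algorithm
solves \eqref{eq:oracle} with $\gamma=\beta_k$. If
$(1-\tau)\beta_k\le\beta_{k-1}$ and $\beta_k\to\infty$, their main theorem gives
$\cO(1/\beta_k)$ for the gap and the squared primal distance,
$\cO(1/\sqrt{\beta_k})$ for the saddle residual, and convergence of the dual
sequence. They prove parallel results for a dynamical system with
$\dot\beta\le\sqrt\mu\,\beta$. These estimates depend only on the last scale, and
they give no decay for a constant scale. This leaves open the optimal dependence
of the error on $\beta_0,\dots,\beta_{k-1}$, and whether it can be attained with a
single gradient per subproblem.

\subsection{Main contributions}

We answer both questions. In this summary, let
\[
 \Gamma_k=\Gamma_0+2\sum_{j<k}\sqrt{\mu\beta_j},\qquad
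 R^2=\Gamma_0^2\norm{x_0-x^*}^2+\norm{y_0-y^*}^2,
\]
where $(x^*,y^*)$ is a saddle point and
$\Gamma_0\ge2(1-\tau)L\sqrt{\beta_0/\mu}$.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Primal-dual dynamics with an accumulated scale.}
We give a dynamical system with gap $\cO(1/(\int_{t_0}^t\sqrt\beta)^2)$. Its
saddle residual estimate needs only locally Lipschitz gradients
(Theorem~\ref{thm:cconv}).

\item \textbf{Accelerated primal-dual algorithm.}
For every positive scale with $(1-\tau)^2\beta_k\le\beta_{k-1}$, monotone or not,
our algorithm produces points $z_k$ with
\[
 \norm{z_k-x^*}\le R/\Gamma_k
\]
and gap $\cO(1/\Gamma_k^2)$. If $\inf_k\beta_k>0$, the saddle residual is
$\cO(1/\Gamma_k)$ and the dual sequence converges (Theorem~\ref{thm:dconv}). Since
$\Gamma_k^2\ge4\mu(1-\tau)^2\beta_k$, these rates are never slower than those of
\cite{ZXH}. The gap estimates compare as follows.
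\begin{center}
\begin{tabular}{lcc}
\toprule
Scale & \cite{ZXH} & This paper\\
\midrule
constant & no decay & $\cO(k^{-2})$\\
$\beta_k\asymp k^p$ & $\cO(k^{-p})$ & $\cO(k^{-p-2})$\\
fastest admissible & $\cO((1-\tau)^k)$ & $\cO((1-\tau)^{2k})$\\
\bottomrule
\end{tabular}
\end{center}

\item \textbf{Exact optimality.}
No deterministic method which accesses $A$ through $k$ subproblems
\eqref{eq:oracle} with these scales can guarantee less than $R/\Gamma_k$, even if
it knows $F$ and $G$ completely (Corollary~\ref{cor:exact}). Thus one gradient per
subproblem is as useful, in the worst case, as full knowledge of $F$. This fails
for geometric scales whose ratio exceeds $(1-\tau)^{-2}$
(Corollary~\ref{cor:growth}).
\end{enumerate}
We prove (ii) and (iii) in a more general form, which exploits a known bound on
$\norm A$ and allows $\beta_k=0$.

\subsection{Organization of the paper}

The dynamical system is treated in Section~\ref{sec:cont}, and the algorithm in
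Section~\ref{sec:disc}. Section~\ref{sec:lower} contains the lower bounds, and
Section~\ref{sec:concl} gives concluding remarks.

\section{Continuous-Time Dynamical System}\label{sec:cont}

In this section, we fix the notation and analyze the system from which the
algorithm will be derived.

\subsection{Preliminaries and the dynamical system}

\begin{assumption}\label{ass:basic}
The function $F:\R^n\to\R$ is differentiable and $\mu$-strongly convex, where
$\mu>0$. The function $G$ is proper, closed and convex, and \eqref{eq:prob} has a
saddle point.
\end{assumption}

Put $f=F-\frac\mu2\norm\cdot^2$, which is convex. The saddle points are the
solutions of
\begin{equation}\label{eq:kkt}
 \nabla f(x^*)+A^\trans y^*=-\mu x^*,\qquad Ax^*\in\partial G(y^*).
\end{equation}
They form a set $\{x^*\}\times Y^*$, and $A^\trans$ is constant on $Y^*$. Define
\[
 D_f(x)=f(x)-f(x^*)-\ip{\nabla f(x^*)}{x-x^*},\qquad
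 D_G(y)=G(y)-G(y^*)-\ip{Ax^*}{y-y^*}.
\]
Both functions are convex and nonnegative. Every $y^*\in Y^*$ minimizes
$G-\ip{Ax^*}{\cdot}$, so $D_G$ does not depend on $y^*$. As in \cite{ZXH}, we
measure accuracy by the gap and the saddle residual
\begin{align}
 \Gap(x,y)&=\cL(x,y^*)-\cL(x^*,y)=D_f(x)+\frac\mu2\norm{x-x^*}^2+D_G(y),
 \label{eq:gap}\\
 \Res(x,y)&=\Big(\norm{\nabla F(x)+A^\trans y}^2
 +\operatorname{dist}(Ax,\partial G(y))^2\Big)^{1/2}.\notag
\end{align}
The next lemma isolates the convergence argument of \cite{ZXH}; see also
\cite{JR}. Its index may be discrete or continuous.

\begin{lemma}\label{lem:cluster}
Let $(y_i)$ be bounded, with $D_G(y_i)\to0$ and $A^\trans(y_i-y^*)\to0$ as
$i\to\infty$. If $\ip{y_i}{y'-y''}$ converges for all $y',y''\in Y^*$, then $y_i$
converges to a point of $Y^*$.
\end{lemma}

\begin{proof}
By lower semicontinuity, a cluster point $y'$ minimizes $D_G$, so
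$Ax^*\in\partial G(y')$. Also $A^\trans y'=A^\trans y^*$, and hence $y'\in Y^*$.
Two cluster points $y',y''$ then satisfy $\ip{y'}{y'-y''}=\ip{y''}{y'-y''}$, so
they coincide.
\end{proof}

Let $\beta:[t_0,\infty)\to(0,\infty)$ be continuously differentiable, let
$\Gamma_0>0$, and set
\[
 \Gamma(t)=\Gamma_0+\int_{t_0}^t\sqrt{\mu\beta(s)/2}\,ds,\qquad
 \nu=\dot\Gamma/\Gamma.
\]
We consider the system
\begin{equation}\label{eq:ode}
\left\{\begin{aligned}
 &\ddot x+\Big(3\nu-\frac{\dot\nu}{\nu}\Big)\dot x
 +\frac{\beta}{\Gamma^2}\Big[\nabla F(x)
 +A^\trans\Big(y+\frac{\dot y}{2\nu}\Big)\Big]=0,\\
 &\ddot y+\Big(2\nu-\frac{\dot\nu}{\nu}\Big)\dot y
 +\beta\Big[\nabla G(y)-A\Big(x+\frac{\dot x}{2\nu}\Big)\Big]=0.
\end{aligned}\right.
\end{equation}
The extrapolated coupling is that of \cite{Luo,ZXH}. Put $z=x+\dot x/(2\nu)$ and
$v=y+\dot y/(2\nu)$. Since $\beta=2\nu^2\Gamma^2/\mu$ and
$2\nu\dot z=\ddot x+(2\nu-\dot\nu/\nu)\dot x$, with the same formula for $v$ and
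$y$, the system becomes
\begin{equation}\label{eq:first}
\begin{aligned}
 \frac{d}{dt}(\Gamma^2x)&=2\Gamma\dot\Gamma z,&\qquad
 \frac{d}{dt}(\Gamma z)&=-\frac{\dot\Gamma}{\mu}\big(\nabla f(x)+A^\trans v\big),\\
 \frac{d}{dt}(\Gamma^2y)&=2\Gamma\dot\Gamma v,&
 \dot v&=\frac{\Gamma\dot\Gamma}{\mu}\big(Az-\nabla G(y)\big).
\end{aligned}
\end{equation}

\subsection{Energy estimates and global existence}

For $y^*\in Y^*$, let $\xi=\Gamma(z-x^*)$ and
\[
 \cE_{y^*}(t)=\frac{\Gamma^2}{\mu}\big(D_f(x)+D_G(y)\big)+\norm\xi^2+\norm{v-y^*}^2.
\]

\begin{theorem}\label{thm:cE}
Let Assumption~\ref{ass:basic} hold, and let $F$ and $G$ be finite with locally
Lipschitz gradients. Then \eqref{eq:ode} has a unique global solution for any
initial data. The trajectory $(x,y)$ is bounded,
$\norm{x-x^*}=\cO(1/\Gamma)$, and $\cE_{y^*}$ is nonincreasing for every
$y^*\in Y^*$.
\end{theorem}

\begin{proof}
The Picard--Lindel\"of theorem gives a unique maximal solution. Write
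$g=\nabla D_f(x)$. By \eqref{eq:kkt} and \eqref{eq:first},
\begin{equation}\label{eq:xidot}
 \dot\xi=-\frac{\dot\Gamma}{\mu}\big(g+A^\trans(v-y^*)\big),\qquad
 \dot v=\frac{\Gamma\dot\Gamma}{\mu}\big(A(z-x^*)-\nabla D_G(y)\big).
\end{equation}
We also have $\dot x=2\nu(z-x)$ and $\dot y=2\nu(v-y)$. The terms containing $A$
cancel in the derivative of the energy, and convexity gives
\[
 \dot\cE_{y^*}=\frac{2\Gamma\dot\Gamma}{\mu}
 \Big[D_f(x)-\ip{g}{x-x^*}+D_G(y)-\ip{\nabla D_G(y)}{y-y^*}\Big]\le0.
\]
Hence $\xi$ and $v$ are bounded. Integrating
$\frac{d}{dt}(\Gamma^2(x-x^*))=2\dot\Gamma\xi$ gives
$\norm{x-x^*}=\cO(1/\Gamma)$. Moreover,
\begin{equation}\label{eq:cavg}
 \Gamma(t)^2y(t)=\Gamma_0^2y(t_0)+\int_{t_0}^t2\Gamma\dot\Gamma v\,ds,
\end{equation}
so $y$ is bounded. The velocities are then bounded on bounded intervals, and the
solution is global.
\end{proof}

\subsection{Convergence analysis}

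\begin{theorem}\label{thm:cconv}
Under the assumptions of Theorem~\ref{thm:cE}, suppose that
$\int_{t_0}^\infty\sqrt\beta=\infty$. Then, as $t\to\infty$:
\begin{enumerate}[label=(\roman*)]
\item $\Gap(x,y)=\cO(1/\Gamma^2)$ and $\norm{A^\trans(y-y^*)}=\cO(1/\Gamma)$;
\item $y(t)$ converges to a point of $Y^*$;
\item $\Res(x,y)=\cO(1/\Gamma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The gap estimate follows from \eqref{eq:gap} and Theorem~\ref{thm:cE}. Since
$\nabla f$ is Lipschitz on bounded sets, $\Gamma g$ is bounded. By
\eqref{eq:first} and \eqref{eq:xidot},
\[
 \frac{d}{dt}\big(\Gamma^2A^\trans(y-y^*)+2\mu\Gamma\xi\big)
 =2\dot\Gamma(\mu\xi-\Gamma g).
\]
Integration shows that $\Gamma^2\norm{A^\trans(y-y^*)}=\cO(\Gamma)$.

(ii) For $y',y''\in Y^*$, the difference $\cE_{y'}-\cE_{y''}$ has a limit, and it
equals $-2\ip{v}{y'-y''}$ plus a constant. By \eqref{eq:cavg} and
$\Gamma\to\infty$, the function $\ip{y}{y'-y''}$ has a limit too.
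Lemma~\ref{lem:cluster} applies.

(iii) Take a ball containing all points within distance one of the dual
trajectory. Let $K>0$ be both a bound and a Lipschitz constant for $\nabla D_G$ on
this ball. The descent lemma gives
\[
 0\le D_G\big(y-\nabla D_G(y)/K\big)\le D_G(y)-\norm{\nabla D_G(y)}^2/(2K).
\]
Thus $\norm{\nabla G(y)-Ax^*}=\cO(1/\Gamma)$. The claim follows from
\eqref{eq:kkt}, part (i) and $\norm{x-x^*}=\cO(1/\Gamma)$.
\end{proof}

\begin{remark}
If $\dot\beta\le\sqrt{2\mu}\,\beta$ and $\Gamma_0^2\ge\beta(t_0)$, then
$\frac{d}{dt}\sqrt\beta\le\dot\Gamma$, and so $\beta\le\Gamma^2$. The primal force
in \eqref{eq:ode} then has coefficient at most one, its value in \cite{ZXH}. For
$\beta\asymp t^p$, the gap is $\cO(t^{-p-2})$ instead of $\cO(t^{-p})$. The
largest scale gives $\cO(e^{-\sqrt{2\mu}\,t})$, a rate known for the heavy-ball
equation from \cite{ADR}. Rates in continuous time depend on the parametrization
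of time, so we claim optimality only in discrete time.
\end{remark}

\section{Accelerated primal-dual algorithm}\label{sec:disc}

In this section, we discretize \eqref{eq:first}. The dual potential may now be
nonsmooth.

\begin{assumption}\label{ass:disc}
Assumption~\ref{ass:basic} holds, and $\nabla F$ is $L$-Lipschitz for some
$L>\mu$.
\end{assumption}

The constant $L$ need not be the smallest one; it plays the role of the inverse
stepsize in \cite{ZXH}. We write
\[
 \tau=\sqrt{\mu/L},\qquad\rho=1-\tau,\qquad\ell=L-\mu=L\rho(1+\tau).
\]
The convex function $D_f$ has an $\ell$-Lipschitz gradient. By
\cite[Theorem~2.1.5]{NesterovBook}, for all $x,x'$,
\begin{equation}\label{eq:coco}
 D_f(x')\ge D_f(x)+\ip{\nabla D_f(x)}{x'-x}
 +\frac1{2\ell}\norm{\nabla D_f(x')-\nabla D_f(x)}^2.
\end{equation}

\subsection{Discretization and the algorithm}

Fix $\alpha\ge0$ with $\alpha\norm A^2\le1$, and set
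\[
 P=I-\alpha AA^\trans,\qquad\norm y_\alpha^2=\ip{Py}{y}\le\norm y^2.
\]
The choice $\alpha=0$ requires no knowledge of $A$ and gives the statements of
Section~\ref{sec:intro}. Given $\Gamma_0>0$ and scales $\beta_k\ge0$ with
$\alpha+\beta_k>0$, define for $k\ge0$
\begin{equation}\label{eq:par}
\begin{gathered}
 h_k=\sqrt{\alpha+\beta_k/\mu},\qquad a_k=h_{k-1}+h_k,\qquad
 T_k=\Gamma_k+\mu h_k,\qquad\Gamma_{k+1}=\Gamma_k+2\mu h_k,\\
 S_k=\frac{\Gamma_k^2-\Gamma_0^2}{\mu},\qquad
 W_k=\frac{\Gamma_k\Gamma_{k+1}-\Gamma_0^2}{\mu},\\
 \omega_k=\frac{W_k}{\ell},\qquad c_k=\omega_k-h_k^2,\qquad
 b_k=\frac{\omega_{k-1}}2+h_kh_{k-1},
\end{gathered}
\end{equation}
where $h_{-1}=W_{-1}=\omega_{-1}=c_{-1}=0$. Note that
\begin{equation}\label{eq:incr}
 S_{k+1}-S_k=4h_kT_k,\qquad W_k-W_{k-1}=2a_k\Gamma_k.
\end{equation}
Our only conditions on the parameters are
\begin{equation}\label{eq:scale}
 (1-\tau)^2\beta_k\le\beta_{k-1}\quad\forall k\ge1,\qquad
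 \Gamma_0\ge2(1-\tau)Lh_0.
\end{equation}

We use $\Gamma$ as the time variable in \eqref{eq:first}, with nodes $\Gamma_k$
and midpoints $T_k$. The gradient of $f$ is integrated by the trapezoidal rule and
the coupling by the implicit midpoint rule, as in the integrator of Stern and
Grinspun \cite{SG}. With midpoint values $u_k$ of $z$ and $w_k$ of $v$, this gives
\begin{subequations}\label{eq:scheme}
\begin{align}
 T_ku_k&=\Gamma_kz_k-h_k\big(\nabla f(x_k)+A^\trans w_k\big),\label{eq:u}\\
 \Gamma_{k+1}z_{k+1}&=T_ku_k-h_k\big(\nabla f(x_{k+1})+A^\trans w_k\big),
 \label{eq:z}\\
 P(w_k-v_k)&=h_kT_k(Au_k-\eta_{k+1}),\qquad\eta_{k+1}\in\partial G(y_{k+1}),
 \label{eq:w}\\
 v_{k+1}&=2w_k-v_k,\qquad S_{k+1}y_{k+1}=S_ky_k+4h_kT_kw_k.\label{eq:y}
\end{align}
\end{subequations}
As in \cite{ZXH}, the subgradient is taken at the averaged point $y_{k+1}$.

The midpoint rule dissipates no energy in the coupling, so there is no slack to
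absorb the error of the explicit gradient. We control this error by keeping a
running combination $q_k$ of past gradients and using it to place the next
gradient point:
\begin{subequations}
\begin{align}
 W_{k+1}x_{k+1}&=W_kx_k-\omega_k\big(\nabla f(x_k)-q_k\big)
 +2a_{k+1}\big[T_ku_k-h_k(q_k+A^\trans w_k)\big],\label{eq:x}\\
 q_{k+1}&=\nabla f(x_{k+1})
 +\frac{b_{k+1}}{c_{k+1}}\big(q_k-\nabla f(x_{k+1})\big).\label{eq:q}
\end{align}
\end{subequations}
Algorithm~\ref{alg} states these relations in executable order.

\begin{algorithm}[htbp]
\caption{Accelerated primal-dual algorithm with gradient memory.}\label{alg}
\textbf{Initialization:} Take $x_0\in\R^n$, $y_0\in\dom G$, and parameters
\eqref{eq:par} satisfying \eqref{eq:scale}. Set $z_0=x_0$, $v_0=y_0$ and
$q_0=\nabla f(x_0)$.

\textbf{For $k=0,1,\ldots$:}
\begin{enumerate}
\item Set $\theta_k=4h_kT_k/S_{k+1}$, $\gamma_k=h_kT_k\theta_k$, and
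\[
 \bar y_k=(1-\theta_k)y_k+\theta_kv_k,\qquad
 \bar u_k=\frac{\Gamma_kz_k-h_k(\nabla f(x_k)+A^\trans v_k)}{T_k}.
\]
\item Solve the dual subproblem
\[
 y_{k+1}=\argmin_y\Big\{\gamma_k\big(G(y)-\ip{A\bar u_k}{y}\big)
 +\frac12\norm{y-\bar y_k}^2
 +\frac{\beta_k}{2\mu}\norm{A^\trans(y-\bar y_k)}^2\Big\}.
\]
\item Set $w_k=v_k+(y_{k+1}-\bar y_k)/\theta_k$ and $v_{k+1}=2w_k-v_k$.
\item Compute $u_k$, $x_{k+1}$, $z_{k+1}$, $q_{k+1}$ from \eqref{eq:u},
\eqref{eq:x}, \eqref{eq:z}, \eqref{eq:q}, in this order.
\end{enumerate}
\textbf{Output:} The pairs $(z_k,y_k)$ and $(x_k,y_k)$.
\end{algorithm}

The subproblem is strongly convex and has the form \eqref{eq:oracle}. Its
quadratic part has the same Hessian as in \cite{ZXH}, but $G$ carries the weight
$\gamma_k$ instead of $\beta_k$. Since
$I+\frac{\beta_k}\mu AA^\trans=P+h_k^2AA^\trans$, its optimality condition,
divided by $\theta_k$, reads
\[
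 (P+h_k^2AA^\trans)(w_k-v_k)=h_kT_k(A\bar u_k-\eta_{k+1}),\qquad
 \eta_{k+1}\in\partial G(y_{k+1}).
\]
This is \eqref{eq:w}, because $T_ku_k=T_k\bar u_k-h_kA^\trans(w_k-v_k)$. Steps 1
and 3 give \eqref{eq:y}.

\subsection{Energy estimates}

The following lemma is the only place where \eqref{eq:scale} is used. In
particular, it shows that \eqref{eq:q} is well defined.

\begin{lemma}\label{lem:par}
If \eqref{eq:scale} holds, then $c_k\ge\omega_k/2\ge h_k^2$ and
$b_k^2\le c_kc_{k-1}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
We first show by induction that
\begin{equation}\label{eq:ind}
 \Gamma_k\ge2\tau\rho Lh_k,\qquad W_k\ge4\rho Lh_k^2.
\end{equation}
For $k=0$, this follows from \eqref{eq:scale} and $W_0=2h_0\Gamma_0$. For $k\ge1$,
abbreviate $h=h_k$, $d=h_{k-1}$ and $a=h+d$. Then $d\ge\rho h$ by
\eqref{eq:scale}. Using $\mu=\tau^2L$, the induction hypothesis and
\eqref{eq:incr}, we obtain
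\begin{align*}
 \Gamma_k&\ge2\tau\rho Ld+2\tau^2Ld=2\tau Ld\ge2\tau\rho Lh,\\
 W_k&\ge4\rho Ld^2+4\tau Lad=4Ld(d+\tau h)\ge4\rho Lh^2.
\end{align*}
This proves \eqref{eq:ind}. Division by $\ell$ gives
$\omega_k\ge4h_k^2/(1+\tau)\ge2h_k^2$, which is the first claim.

The second claim holds for $k=0$ because $b_0=0$. For $k\ge1$, put
$\omega=\omega_{k-1}$ and $\delta=\omega_k-\omega_{k-1}=2a\Gamma_k/\ell$. The
bounds above yield
\[
 \omega\ge\frac{4d^2}{1+\tau},\qquad\delta\ge\frac{4\tau ad}{\rho(1+\tau)}.
\]
Expanding $(\omega+\delta-h^2)(\omega-d^2)-(\omega/2+hd)^2$, we find
\begin{align*}
 \frac{c_kc_{k-1}-b_k^2}{\omega}
 &=\frac34\omega-d^2+\delta\Big(1-\frac{d^2}{\omega}\Big)-ah\\
 &\ge\frac{(2-\tau)d^2}{1+\tau}+\frac{\tau(3-\tau)ad}{\rho(1+\tau)}-ah.
\end{align*}
Now $(2-\tau)d=d+\rho d\ge\rho a$ and $\rho^2+\tau(3-\tau)=1+\tau$. The last
expression is therefore at least $ad/\rho-ah\ge0$.
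\end{proof}

Fix $y^*\in Y^*$ and put $x_{-1}=x_0$, $q_{-1}=q_0$. Introduce
\begin{gather*}
 g_k=\nabla D_f(x_k),\qquad r_k=q_k-\nabla f(x^*),\qquad p_k=A^\trans(w_k-y^*),\\
 \xi_k=\Gamma_k(z_k-x^*)+h_{k-1}g_k,\qquad
 \zeta_k=\Gamma_k(z_k-x^*)-h_kg_k=\xi_k-a_kg_k.
\end{gather*}
Following the analysis of ITEM \cite{ITEM}, we use
$\Phi_k=D_f(x_k)-\norm{g_k}^2/(2\ell)$, which is nonnegative by \eqref{eq:coco}.
The energies before and after the $k$th gradient evaluation are
\begin{align*}
 \cE_k&=W_{k-1}\Phi_{k-1}+c_{k-1}\norm{r_{k-1}}^2+\norm{\xi_k}^2
 +S_kD_G(y_k)+\norm{v_k-y^*}_\alpha^2,\\
 \widetilde\cE_k&=W_k\Phi_k+c_k\norm{r_k}^2+\norm{\zeta_k}^2
 +S_kD_G(y_k)+\norm{v_k-y^*}_\alpha^2.
\end{align*}
All their terms are nonnegative, and
\begin{equation}\label{eq:R}
 \cE_0=R^2:=\Gamma_0^2\norm{x_0-x^*}^2+\norm{y_0-y^*}_\alpha^2.
\end{equation}

\begin{lemma}\label{lem:dE}
Let Assumption~\ref{ass:disc} hold. The iterates of Algorithm~\ref{alg} satisfy
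$\cE_{k+1}\le\widetilde\cE_k\le\cE_k$ for all $k\ge0$ and all $y^*\in Y^*$.
\end{lemma}

\begin{proof}
By \eqref{eq:kkt}, the relations \eqref{eq:u} and \eqref{eq:z} become
\begin{equation}\label{eq:mid}
 \zeta_k=T_k(u_k-x^*)+h_kp_k,\qquad\xi_{k+1}=T_k(u_k-x^*)-h_kp_k.
\end{equation}
In the same way, \eqref{eq:x} and \eqref{eq:incr} give
\begin{equation}\label{eq:xdev}
 W_k(x_k-x^*)-W_{k-1}(x_{k-1}-x^*)
 =-\omega_{k-1}(g_{k-1}-r_{k-1})+2a_k(\xi_k-h_{k-1}r_{k-1}).
\end{equation}
This also holds for $k=0$, since $W_0=2a_0\Gamma_0$ and $z_0=x_0$.

We first estimate the primal part. Apply \eqref{eq:coco} with $x=x_k$, once with
$x'=x_{k-1}$ and once with $x'=x^*$. This gives
\[
 \Phi_k-\Phi_{k-1}\le\ip{g_k}{x_k-x_{k-1}-(g_k-g_{k-1})/\ell},\qquad
 \Phi_k\le\ip{g_k}{x_k-x^*-g_k/\ell}.
\]
Add these inequalities with weights $W_{k-1}$ and $W_k-W_{k-1}$, and insert
\eqref{eq:xdev}. The terms in $g_{k-1}$ cancel, leaving
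\[
 W_k\Phi_k-W_{k-1}\Phi_{k-1}\le2a_k\ip{g_k}{\xi_k}-\omega_k\norm{g_k}^2
 +(\omega_{k-1}-2a_kh_{k-1})\ip{g_k}{r_{k-1}}.
\]
Here $2a_k\ip{g_k}{\xi_k}=\norm{\xi_k}^2-\norm{\zeta_k}^2+a_k^2\norm{g_k}^2$. Put
$\Delta=r_{k-1}-g_k$, so that $r_k=g_k+(b_k/c_k)\Delta$ by \eqref{eq:q}. Then
\begin{align*}
 \cE_k-\widetilde\cE_k
 &\ge(\omega_k-a_k^2)\norm{g_k}^2-(\omega_{k-1}-2a_kh_{k-1})\ip{g_k}{r_{k-1}}
 +c_{k-1}\norm{r_{k-1}}^2-c_k\norm{r_k}^2\\
 &=c_k\norm{g_k}^2+2b_k\ip{g_k}{\Delta}+c_{k-1}\norm\Delta^2-c_k\norm{r_k}^2\\
 &=\big(c_{k-1}-b_k^2/c_k\big)\norm\Delta^2,
\end{align*}
which is nonnegative by Lemma~\ref{lem:par}.

We next estimate the dual part. From \eqref{eq:mid}, \eqref{eq:w} and
\eqref{eq:y},
\begin{align*}
 \norm{\xi_{k+1}}^2-\norm{\zeta_k}^2&=-4h_kT_k\ip{A(u_k-x^*)}{w_k-y^*},\\
 \norm{v_{k+1}-y^*}_\alpha^2-\norm{v_k-y^*}_\alpha^2
 &=4h_kT_k\ip{Au_k-\eta_{k+1}}{w_k-y^*}.
\end{align*}
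The vector $\eta_{k+1}-Ax^*$ belongs to $\partial D_G(y_{k+1})$. Write its
subgradient inequality at $y_k$ and at $y^*$, and add with weights $S_k$ and
$S_{k+1}-S_k$. By \eqref{eq:y},
\[
 S_{k+1}D_G(y_{k+1})-S_kD_G(y_k)\le4h_kT_k\ip{\eta_{k+1}-Ax^*}{w_k-y^*}.
\]
The three right-hand sides sum to zero, so $\cE_{k+1}\le\widetilde\cE_k$.
\end{proof}

\subsection{Convergence analysis}

We can now prove the main convergence theorem.

\begin{theorem}\label{thm:dconv}
Let Assumption~\ref{ass:disc} and \eqref{eq:scale} hold, and consider the iterates
of Algorithm~\ref{alg}. Let $y^*\in Y^*$, let $R$ be given by \eqref{eq:R}, and
recall that $\Gamma_k=\Gamma_0+2\sum_{j<k}\sqrt{\mu^2\alpha+\mu\beta_j}$.
\begin{enumerate}[label=(\roman*)]
\item For every $k\ge1$,
\begin{equation}\label{eq:main}
 \norm{z_k-x^*}\le\frac{R}{\Gamma_k},\qquad
 \Gap(z_k,y_k)\le\frac{\max\{\mu,L/2\}\,R^2}{\Gamma_k^2-\Gamma_0^2}.
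\end{equation}
If $L\ge2\mu$, then also
\begin{equation}\label{eq:gapx}
 \Gap(x_k,y_k)\le\frac{250\,\mu R^2}{\Gamma_k^2-\Gamma_0^2}.
\end{equation}
Moreover, $\norm{A^\trans(y_k-y^*)}=\cO(1/\Gamma_k)$ for every $L>\mu$.
\item If $\sum_kh_k=\infty$, then $y_k$ converges to a point of $Y^*$.
\item If $\inf_kh_k>0$, then $\Res(z_k,y_k)=\cO(1/\Gamma_k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:dE}, both energies are at most $R^2$. The vector
$\Gamma_k(z_k-x^*)$ is the convex combination $(h_k\xi_k+h_{k-1}\zeta_k)/a_k$.
Therefore
\[
 \Gamma_k^2\norm{z_k-x^*}^2+S_kD_G(y_k)\le R^2.
\]
Since $\Gap(z_k,y_k)\le\frac L2\norm{z_k-x^*}^2+D_G(y_k)$, this proves
\eqref{eq:main}.

For the other estimates we bound $g_k$. The energy bound and Lemma~\ref{lem:par}
give
\begin{equation}\label{eq:bds}
 \norm{\xi_k},\ \norm{\zeta_k}\le R,\qquad a_k\norm{g_k}\le2R,\qquad
 h_k\norm{r_k}\le\sqrt{\omega_k/2}\,\norm{r_k}\le\sqrt{c_k}\,\norm{r_k}\le R.
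\end{equation}
As $c_k-b_k=\omega_k-\omega_{k-1}/2-h_ka_k$, the update \eqref{eq:q} can be
written as
\begin{equation}\label{eq:gid}
 (\omega_k-\omega_{k-1}/2)g_k=c_kr_k-b_kr_{k-1}+h_ka_kg_k.
\end{equation}
Using $b_k\le\sqrt{c_kc_{k-1}}$ and $c_k+h_k^2=\omega_k$, we get
$\frac12\omega_k\norm{g_k}\le2R(\sqrt{c_k}+h_k)\le2R\sqrt{2\omega_k}$. Hence
\begin{equation}\label{eq:gb}
 \omega_k\norm{g_k}^2\le32R^2.
\end{equation}

With $\delta_j=\omega_j-\omega_{j-1}$, identity \eqref{eq:gid} is equivalent to
\[
 \omega_j(g_j-r_j)=\omega_jr_j-\omega_{j-1}r_{j-1}-\delta_jg_j
 +2h_j(a_jg_j-h_jr_j-h_{j-1}r_{j-1}).
\]
Sum over $j<k$, and use \eqref{eq:bds}, \eqref{eq:gb} and
$\sum_{j<k}\delta_j/\sqrt{\omega_j}\le2\sqrt{\omega_k}$. This yields
\[
 \Big\|\sum_{j<k}\omega_j(g_j-r_j)\Big\|
 \le9\sqrt{2\omega_k}\,R+8R\sum_{j<k}h_j
 \le13\sqrt{\omega_k}\,R+4R\sum_{j\le k}a_j.
\]
Summing \eqref{eq:xdev} now gives
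$W_k\norm{x_k-x^*}\le13\sqrt{\omega_k}\,R+8R\sum_{j\le k}a_j$. Since
$\sum_{j\le k}a_j=(T_k-\Gamma_0)/\mu\le W_k/\Gamma_k$, we conclude that
\[
 \norm{x_k-x^*}\le\frac{13R}{\sqrt{\ell W_k}}+\frac{8R}{\Gamma_k}.
\]
In addition, $\widetilde\cE_k\le R^2$ and \eqref{eq:gb} imply
$W_kD_f(x_k)+S_kD_G(y_k)\le17R^2$. Both $W_k$ and $\Gamma_k^2/\mu$ are at least
$S_k$, so \eqref{eq:gap} gives $S_k\Gap(x_k,y_k)\le(17+169\mu/\ell+64)R^2$. For
$\ell\ge\mu$, this proves \eqref{eq:gapx}.

Finally, \eqref{eq:y} shows that
\begin{equation}\label{eq:avg}
 S_ky_k=\sum_{j<k}(S_{j+1}-S_j)\,\frac{v_j+v_{j+1}}2.
\end{equation}
By \eqref{eq:mid}, $2h_jp_j=\zeta_j-\xi_{j+1}=\xi_j-\xi_{j+1}-a_jg_j$. Therefore
\[
 S_kA^\trans(y_k-y^*)=\sum_{j<k}4h_jT_jp_j
 =2\sum_{j<k}T_j(\xi_j-\xi_{j+1})-2\sum_{j<k}a_jT_jg_j.
\]
Summation by parts bounds the norm of the first sum on the right by $2T_{k-1}R$.
For the second sum, note that
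\[
 T_j^2=\mu W_j+\mu^2h_j^2+\Gamma_0^2\le(\mu L+\Gamma_0^2/\omega_0)\,\omega_j.
\]
Hence $T_jg_j$ is bounded by \eqref{eq:gb}, while $\sum_{j<k}a_j\le\Gamma_k/\mu$.
Both sums are thus $\cO(\Gamma_k)$. Since $S_k\ge S_1\Gamma_k^2/\Gamma_1^2$ for
$k\ge1$, the last claim of (i) follows.

(ii) Now $\Gamma_k\to\infty$, so $D_G(y_k)\to0$ and $A^\trans(y_k-y^*)\to0$. By
\eqref{eq:avg}, $\norm{y_k-y^*}_\alpha\le R$. Hence
$\norm{y_k-y^*}^2\le R^2+\alpha\norm{A^\trans(y_k-y^*)}^2$ is bounded.

Let $y',y''\in Y^*$. Only the last term of $\cE_k$ depends on the reference point,
and $P(y'-y'')=y'-y''$. The energies for $y'$ and $y''$ therefore differ by
$-2\ip{v_k}{y'-y''}$ plus a constant. Both energies converge, so
$\ip{v_k}{y'-y''}$ converges. By \eqref{eq:avg} and $S_k\to\infty$, so does
$\ip{y_k}{y'-y''}$. Lemma~\ref{lem:cluster} gives the claim.

(iii) For the primal component, (i) gives
\[
 \norm{\nabla F(z_k)+A^\trans y_k}
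 \le L\norm{z_k-x^*}+\norm{A^\trans(y_k-y^*)}=\cO(1/\Gamma_k).
\]
For the dual component, $\norm{Py}\le\norm y_\alpha$ and \eqref{eq:w} imply
\[
 h_{k-1}T_{k-1}\norm{\eta_k-Au_{k-1}}=\tfrac12\norm{P(v_k-v_{k-1})}\le R.
\]
By \eqref{eq:mid},
$T_{k-1}\norm{u_{k-1}-x^*}=\frac12\norm{\zeta_{k-1}+\xi_k}\le R$. Since
$T_{k-1}\ge\Gamma_k/2$, we obtain
$\norm{\eta_k-Az_k}\le(2/h_{k-1}+3\norm A)R/\Gamma_k$. As
$\eta_k\in\partial G(y_k)$, this proves (iii).
\end{proof}

The usual scales give the following rates.

\begin{corollary}\label{cor:rates}
Let Assumption~\ref{ass:disc} hold, and run Algorithm~\ref{alg} with
$\Gamma_0\ge2(1-\tau)Lh_0$. In each case below, $(z_k,y_k)$ converges to a saddle
point.
\begin{enumerate}[label=(\roman*)]
\item If $\beta_k=\beta_0(1-\tau)^{-2k}$ with $\beta_0>0$, then
$\Gap(z_k,y_k)=\cO((1-\tau)^{2k})$ and $\Res(z_k,y_k)=\cO((1-\tau)^k)$.
\item If $\beta_k=\beta_0(1+k/k_0)^p$ with $\beta_0,k_0>0$ and
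$0\le p\le2\tau k_0$, then $\Gap(z_k,y_k)=\cO(k^{-p-2})$ and
$\Res(z_k,y_k)=\cO(k^{-p/2-1})$.
\item If $A\ne0$, $\alpha=\norm A^{-2}$ and $\beta_k=0$, then Step 2 is a proximal
step for $G$, and $\norm{z_k-x^*}\le R/(\Gamma_0+2\mu k/\norm A)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (ii), $\beta_k/\beta_{k-1}\le e^{p/k_0}\le e^{2\tau}\le(1-\tau)^{-2}$. Thus
\eqref{eq:scale} holds in all three cases, and $\inf_kh_k>0$. It remains to sum
the $h_j$ and apply Theorem~\ref{thm:dconv}.
\end{proof}

\begin{remark}
Every scale allowed by the main theorem of \cite{ZXH} satisfies the hypotheses on
the scale in all three parts of Theorem~\ref{thm:dconv}. The exponent in
Corollary~\ref{cor:rates}(i) is that of \cite{TMM,ProxITEM}. Here it arises as the
endpoint of a family of bounds for finite scales, each of which is shown below to
be exact.
\end{remark}

\section{Lower bounds and exact optimality}\label{sec:lower}

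In this section, we show that the distance bound in \eqref{eq:main} cannot be
improved.

\subsection{The oracle and the lower bound}

A \emph{dual step of scale $\beta_k$} takes an input $(\gamma,\hat x,\hat y)$ and
returns the solution $y$ of \eqref{eq:oracle} together with $A^\trans y$. Fix
$\beta_0,\dots,\beta_{N-1}\ge0$. An \emph{$N$-step method} is a deterministic
procedure which is given $F$, $G$, $x_0$, $y_0$ and $A^\trans y_0$. It performs
dual steps of scales $\beta_0,\dots,\beta_{N-1}$ with adaptively chosen inputs,
and then outputs a primal-dual pair. We denote its primal output by $\hat z$. The
method has no other access to $A$, and no span condition is imposed.

The first $N$ iterations of Algorithm~\ref{alg} form an $N$-step method which uses
$F$ only through $N+1$ gradients. Indeed, Step 2 is the dual step with input
$(\gamma_k,\gamma_k\bar u_k+\frac{\beta_k}\mu A^\trans\bar y_k,\bar y_k)$, and all
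products with $A^\trans$ are linear combinations of vectors $A^\trans y_j$ that
are already known. The algorithm of \cite{ZXH}, started from two equal dual
points, also fits this model.

The proof below adapts Nemirovsky's argument for linear equations \cite{Nem},
replacing polynomials by rational Chebyshev functions with prescribed poles (see
\cite{BEZ}).

\begin{theorem}\label{thm:lower}
Let $\alpha\ge0$, let $\varepsilon,R_x,R_y>0$, and let $n,m\ge2N+3$. Put
\[
 \bar\alpha=\alpha+\varepsilon^2,\qquad\bar h_j=\sqrt{\bar\alpha+\beta_j/\mu},
 \qquad H=\varepsilon+2\sum_{j<N}\bar h_j.
\]
For every $N$-step method there is a problem \eqref{eq:prob} with $\nabla^2F=\mu I$,
$G=0$ and $\bar\alpha\norm A^2\le1$, having a saddle point with $\norm{x^*}=R_x$
and $\norm{y^*}_\alpha=R_y$, on which the method, started at $(0,0)$, satisfies
\[
 \norm{\hat z-x^*}^2\ge\big(R_x^{-2}+\mu^2H^2R_y^{-2}\big)^{-1}.
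\]
\end{theorem}

\begin{proof}
\emph{Step 1: an equioscillating rational function.}
Let $Q_k(\lambda)=\prod_{j<k}(1+\beta_j\lambda/\mu)$, and let $\cR_k$ consist of
the polynomials of degree at most $k$ divided by $Q_k$. For $s\in[0,\infty]$, set
$\lambda=s^2/(1+\bar\alpha s^2)\in[0,1/\bar\alpha]$. Then
\[
 1+\frac{\beta_j\lambda}\mu=\frac{1+\bar h_j^2s^2}{1+\bar\alpha s^2},\qquad
 \sigma(\lambda):=\sqrt{\frac{\lambda}{1-\alpha\lambda}}
 =\frac{s}{\sqrt{1+\varepsilon^2s^2}}.
\]
The phase $\vartheta(s)=\arctan(\varepsilon s)+2\sum_{j<N}\arctan(\bar h_js)$
satisfies
\[
 \sin\vartheta(s)=
 \frac{\operatorname{Im}\big[(1+\mathrm i\varepsilon s)
 \prod_{j<N}(1+\mathrm i\bar h_js)^2\big]}
 {\sqrt{1+\varepsilon^2s^2}\,\prod_{j<N}(1+\bar h_j^2s^2)}.
\]
The numerator is $s\,\Pi(s^2)$, where $\Pi$ is a polynomial of degree at most $N$
and $\Pi(0)=H$. Since
$s^{2i}(1+\bar\alpha s^2)^{-N}=\lambda^i(1-\bar\alpha\lambda)^{N-i}$, it follows
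that
\[
 \sin\vartheta(s)=\sigma(\lambda)\psi_*(\lambda)\qquad
 \text{with }\psi_*\in\cR_N,\quad\psi_*(0)=H.
\]
This holds at $s=\infty$ by continuity. The phase increases from $0$ to
$(N+\frac12)\pi$. Hence there are nodes
$0=\lambda_0<\lambda_1<\dots<\lambda_{N+1}=1/\bar\alpha$ such that
$\sigma_i\psi_*(\lambda_i)=(-1)^{i-1}$ for $i\ge1$, where
$\sigma_i=\sigma(\lambda_i)$.

Let $\kappa_i>0$ be proportional to
$Q_N(\lambda_i)/\prod_{j\ne i}|\lambda_i-\lambda_j|$, with $\kappa_0=1$. A divided
difference on $N+2$ nodes vanishes on polynomials of degree at most $N$. Therefore
\begin{equation}\label{eq:dd}
 \sum_{i=0}^{N+1}(-1)^i\kappa_i\psi(\lambda_i)=0\quad\forall\psi\in\cR_N,
 \qquad\sum_{i=1}^{N+1}\frac{\kappa_i}{\sigma_i}=H,
\end{equation}
where the second identity is the first one with $\psi=\psi_*$.

\emph{Step 2: the instance.}
Let $e_0,\dots,e_{N+1}$ be the standard basis of $\R^{N+2}$. Define
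\[
 B=\operatorname{diag}\big(\sqrt{\lambda_0},\dots,\sqrt{\lambda_{N+1}}\big),\qquad
 \chi_0=R_x,\qquad\chi_i=\frac{R_y}{\mu}\sqrt{\frac{\kappa_i\sigma_i}{H}}
 \quad(i\ge1).
\]
For linear isometries $V:\R^{N+2}\to\R^n$ and $U:\R^{N+2}\to\R^m$, to be chosen
later, take $A=UBV^\trans$, $F(x)=\frac\mu2\norm{x-V\chi}^2$ and $G=0$. Then
$\bar\alpha\norm A^2=1$, and \eqref{eq:kkt} holds for
\[
 x^*=R_xVe_0,\qquad y^*=\mu\sum_{i\ge1}\chi_i\lambda_i^{-1/2}Ue_i.
\]
By \eqref{eq:dd},
$\norm{y^*}_\alpha^2=\mu^2\sum_{i\ge1}\chi_i^2/\sigma_i^2=R_y^2$.

Let $K_k=\{\psi(B^2)\chi:\psi\in\cR_k\}$, and define $\phi\in\R^{N+2}$ by
$\phi_i=(-1)^i\kappa_i/\chi_i$. Again by \eqref{eq:dd},
\begin{equation}\label{eq:phi}
 \phi\perp K_N,\qquad\ip{V\phi}{x^*}=1,\qquad
 \norm\phi^2=R_x^{-2}+\mu^2H^2R_y^{-2}.
\end{equation}
With $M_k=(I+\frac{\beta_k}\mu B^2)^{-1}$, the spaces $K_k$, $M_kK_k$ and
$B^2M_kK_k$ are all contained in $K_{k+1}$.

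\emph{Step 3: choice of the isometries.}
We construct $V$ and $U$ while the method runs. Define them in any isometric way
on $K_0=\R\chi$ and on $BK_0$, respectively. This fixes $F$, and hence all the
initial data.

Suppose that $V$ is defined on $K_k$, that $U$ is defined on $BK_k$, and that the
first $k$ answers are fixed. They determine the next input
$(\gamma,\hat x,\hat y)$. We require all further extensions to satisfy
\[
 V(K_k^\perp)\perp\hat x,\qquad U\big((BK_k)^\perp\big)\perp\hat y.
\]
Then $V^\trans\hat x\in K_k$ and $U^\trans\hat y\in BK_k$, and both vectors are
already determined. Extend $V$ to $K_{k+1}$ and $U$ to $BK_{k+1}$, respecting all
requirements made so far. The answer of the dual step is
\[
 y=\hat y-UU^\trans\hat y+U\tilde y,\qquad A^\trans y=VB\tilde y,\qquad
 \text{where }\tilde y=M_k(U^\trans\hat y+BV^\trans\hat x)\in BM_kK_k.
\]
Since $\tilde y\in BK_{k+1}$ and $B\tilde y\in K_{k+1}$, this answer does not
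depend on later extensions.

After $N$ steps, the output $\hat z$ is fixed. Complete $V$ and $U$ with the
additional requirement $V(K_N^\perp)\perp\hat z$. All these extensions exist,
because each map has $N+2$ orthonormal columns which must avoid at most $N+1$
vectors, and $n,m\ge2N+3$. Now $V^\trans\hat z\in K_N$, so \eqref{eq:phi} gives
$\ip{V\phi}{x^*-\hat z}=1$. Hence $\norm{\hat z-x^*}\ge1/\norm\phi$.
\end{proof}

\subsection{Exact optimality}

For $R>0$, let $\mathcal P(R)$ be the class of problems and starting points which
satisfy Assumption~\ref{ass:disc} and $\alpha\norm A^2\le1$, and for which
\[
 \Gamma_0^2\norm{x_0-x^*}^2+\norm{y_0-y^*}_\alpha^2\le R^2
 \quad\text{for some }y^*\in Y^*.
\]

\begin{corollary}\label{cor:exact}
Let \eqref{eq:scale} hold, and fix $N\ge1$ and $n,m\ge2N+3$. Then
\[
 \min_{N\text{-step methods}}\ \sup_{\mathcal P(R)}\ \norm{\hat z-x^*}
 =\frac{R}{\Gamma_0+2\sum_{j<N}\sqrt{\mu^2\alpha+\mu\beta_j}}=\frac R{\Gamma_N},
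\]
and Algorithm~\ref{alg} attains the minimum. The corresponding minimax value of
the gap lies between $\mu R^2/(2\Gamma_N^2)$ and
$250\mu R^2/(\Gamma_N^2-\Gamma_0^2)$.
\end{corollary}

\begin{proof}
The upper bounds are contained in Theorem~\ref{thm:dconv}(i). For the gap, use
$(x_N,y_N)$ if $L\ge2\mu$ and $(z_N,y_N)$ otherwise.

For the lower bounds, put $\bar\Gamma=\Gamma_0+\mu H$ and apply
Theorem~\ref{thm:lower} with $R_x^2=R^2/(\Gamma_0\bar\Gamma)$ and
$R_y^2=\mu HR^2/\bar\Gamma$. Then $\Gamma_0^2R_x^2+R_y^2=R^2$, so the instance
belongs to $\mathcal P(R)$. Moreover,
$R_x^{-2}+\mu^2H^2R_y^{-2}=\bar\Gamma^2/R^2$, so the error is at least
$R/\bar\Gamma$. As $\varepsilon\to0$, we have $\bar\Gamma\to\Gamma_N$. The lower
bound for the gap follows from \eqref{eq:gap}.
\end{proof}

\begin{remark}
For $\alpha=0$, all norms in Corollary~\ref{cor:exact} are Euclidean. For
$\alpha>0$, the seminorm can be replaced by the Euclidean norm at a small cost.
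Apply Theorem~\ref{thm:lower} with $(0,\sqrt\alpha)$ in place of
$(\alpha,\varepsilon)$. The same proof shows that the minimax error over
$\alpha\norm A^2\le1$ then lies between $R/(\Gamma_N+\mu\sqrt\alpha)$ and
$R/\Gamma_N$.
\end{remark}

It remains to show that faster geometric scales cannot be admitted. We use the
following consequence of \cite[Corollary~4]{DT}; see also
\cite[Section~2.3]{ITEM}. For every deterministic method making $M$ first-order
queries, there is, in sufficiently high dimension, a $\mu$-strongly convex
function with $L$-Lipschitz gradient and minimizer $x^*\ne x_0$ on which the
output satisfies $\norm{\hat z-x^*}\ge(1-\tau)^M\norm{x_0-x^*}$.

\begin{corollary}\label{cor:growth}
Let $\beta_k=\beta_0\Lambda^k$ with $\beta_0>0$ and $\Lambda>(1-\tau)^{-2}$, and
let $\Gamma_0,C>0$. For all large $N$, no $N$-step method which accesses $F$
through $N+1$ first-order queries guarantees $\norm{\hat z-x^*}\le CR/\Gamma_N$ on
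$\mathcal P(R)$ for all $R$ and all dimensions.
\end{corollary}

\begin{proof}
Take $A=0$, $G=0$, $y^*=y_0$ and $R=\Gamma_0\norm{x_0-x^*}$. The dual steps then
carry no information about $F$, so the guarantee would imply
$(1-\tau)^{N+1}\le C\Gamma_0/\Gamma_N$. This fails for large $N$, because
$\Gamma_N\ge2\sqrt{\mu\beta_0}\,\Lambda^{(N-1)/2}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

In this paper, we have shown that the accuracy available from scaled dual
subproblems is governed by $\sum_{j<k}\sqrt{\beta_j}$. For every scale satisfying
$(1-\tau)^2\beta_k\le\beta_{k-1}$, an algorithm with one gradient per iteration
attains the exact minimax primal distance at each iteration. It also improves the
gap and residual estimates of \cite{ZXH} and preserves convergence of the dual
sequence. The exactness concerns deterministic methods, a scale fixed in advance,
and weights $\Gamma_0$ satisfying \eqref{eq:scale}. We have not determined the
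exact constant for the gap or the optimal rate for the saddle residual.

\end{document}
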